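# Certifying Decisions via Bootstrapped Optimality Gaps in Stochastic Programs with Bounded Costs

Claude

*Autonomous unpublished manuscript*

A sampling-based algorithm can decide when to stop by resampling its own scenarios and checking whether its decision remains nearly optimal. The decision depends on those scenarios, and the bootstrap can be inconsistent for degenerate problems, so it has not been clear what such a test proves. We give a finite-sample answer for programs with i.i.d. scenarios, cost differences bounded by $B$, and a decision set of metric entropy $H$. Convexity, uniqueness and nondegeneracy are not required. Draw $k$ of the $N$ scenarios with replacement, put $\kappa=\sqrt{1+N/k}$, and let $Q$ be a sufficiently high quantile of the resampled optimality gap. For any $A>1/(\kappa-1)$, with prescribed confidence, every minimizer of the sample average has true gap at most $AQ$ plus a remainder of order $B(H+\log^2N)/k$. For arbitrary data-dependent decisions, $A+1$ replaces $A$. The quantile level and the constant in the remainder depend only on $A$, $N/k$ and the confidence. Thus the critical factors for the ordinary bootstrap are $1+\sqrt2$ and $2+\sqrt2$, and sample average minimizers need no factor when $k/N$ is a fixed fraction below one third. Two-stage stochastic linear programs show that neither the factors nor the threshold can be improved, and that a remainder proportional to the number of variables divided by $N$ is unavoidable. As an application, we obtain a version of the in-sample stopping rule of Stochastic Decomposition with a finite-sample guarantee under repeated testing.

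*Key words*: Stochastic Programming, Stopping Rules, Bootstrap, Stochastic Decomposition

## 1. Introduction

When a stochastic program has too many scenarios to enumerate, a claim of near-optimality usually rests on a sample. The cheapest evidence is the sample that produced the decision, since its subproblems have already been solved. It is also the sample most likely to flatter that decision. This paper determines how far such evidence can be trusted.

We consider

$$f^*=\min_{x\in X}\ f(x),\qquad f(x)=E[F(x,\tilde\omega)]. \tag{1}$$

Our main example is the two-stage stochastic linear program (SLP), where $X\subset\Re^{n_1}$ is a polytope and

$$F(x,\omega)=c^\top x+h(x,\omega),\qquad h(x,\omega)=\min\{d^\top y: Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}. \tag{2}$$

The main theorem also allows integer variables and nonconvex costs.

Higle and Sen (1991, 1999) proposed terminating Stochastic Decomposition (SD) by applying the bootstrap of Efron (1979) to a duality gap. In the implementation of Sen and Liu (2016), a replication passes this test when 95% of the resampled gaps are within tolerance. Several replications are then combined into a compromise decision. The supporting theorem, due to Singh (1981), concerns the mean of a fixed random variable. It does not account for choosing the decision and the shadow prices from the same data. Indeed, the ordinary bootstrap is generally inconsistent for functionals that are only directionally differentiable, such as an optimal value with several optimizers (Dümbgen (1993), Fang and Santos (2019)). Smaller resamples can restore consistency for a fixed distribution (Bickel et al. (1997)), but need not do so uniformly (Andrews and Guggenberger (2010)).

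Most assessments of solution quality in stochastic programming are asymptotic, and many use a candidate that is independent of the assessment sample. See Mak et al. (1999), Bayraksan and Morton (2011), Eichhorn and Römisch (2007), Lam and Qian (2018), Chen and Woodruff (2023), and Chu et al. (2025). The finite-sample bounds of Guigues et al. (2017) and Diao and Sen (2024) are expressed through a priori problem constants.

The closest results come from statistics. Localized Rademacher averages give data-dependent bounds on excess risk, with large multiplicative constants (Bartlett et al. (2005), Koltchinskii (2006)). Arlot (2009) and Wainwright (2025) obtain finite-sample resampling guarantees in regression. Chernozhukov et al. (2013) and Deng (2020) treat the bootstrap for maxima of centered sums. To our knowledge, no earlier result gives the sharp relation between the true gap and the resampled gap that the stopping rule examines.

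Section 2 presents an instance on which the bootstrap is misleading. Section 3 shows that, up to a remainder and with a suitable quantile, nothing worse can happen. Section 4 gives matching lower bounds. The paper is organized around four questions.

1. Can the scenarios that produced a decision also certify it?
2. By how much can the bootstrap understate the true gap?
3. How many scenarios should a resample contain?
4. What can be guaranteed when the test is repeated, or applied to a compromise decision?

## 2. Motivation: A Linear Instance with Many Near-Optimal Decisions

### 2.1. Three Optimality Gaps

Let $F_N(x)$ be the average of $F(x,\omega^i)$ over a sample $\omega^1,\dots,\omega^N$. Its minimizers are the sample average approximation (SAA) solutions. A *resample* consists of $k\le N$ indices drawn independently and uniformly from $\{1,\dots,N\}$. We write $F^\dagger(x)$ for the average cost over the resample, and $P^\dagger$ for probability conditional on the sample. The true, in-sample and resampled gaps are

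$$g(x)=f(x)-f^*,\qquad g_N(x)=F_N(x)-\inf_XF_N,\qquad g^\dagger(x)=F^\dagger(x)-\inf_XF^\dagger .$$

The bootstrap reports the quantile

$$Q_\alpha(x)=\min\{q: P^\dagger(g^\dagger(x)\le q)\ge1-\alpha\}. \tag{3}$$

A resampled mean contains the error of the sample and a further error of its own. Its standard deviation about the true mean exceeds that of the sample mean by a factor of approximately

$$\kappa=\sqrt{1+N/k}. \tag{4}$$

### 2.2. What the Bootstrap Reports

Suppose that $X$ is a simplex and the cost is linear. One vertex is optimal and has cost zero. Each of many rival vertices has expected cost $a>0$ and independent noise. Choose units so that the largest favorable sampling error among the rivals is about 1. Appendix B makes the following calculation precise.

The luckiest rival has sample cost about $a-1$, and its resampled cost is about the same. The lowest resampled cost among all rivals is about $a-\kappa$. For $a\le\kappa$, the luckiest rival therefore has resampled gap about $\kappa-1$, at every fixed quantile. Its true gap is $a$. It is the SAA solution when $a<1$, and an inexact algorithm may return it for larger $a$. Table 1 lists the resulting ratios.

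**Table 1. Limiting ratio of the true gap to the bootstrap quantile**

| Resample size $k$ | $\kappa$ | SAA solution: $1/(\kappa-1)$ | Arbitrary decision: $\kappa/(\kappa-1)$ |
|---|---|---|---|
| $N$ | $\sqrt2$ | 2.414 | 3.414 |
| $N/2$ | $\sqrt3$ | 1.366 | 2.366 |
| $N/3$ | 2 | 1 | 2 |
| $N/8$ | 3 | 0.5 | 1.5 |

In particular, the ordinary 95% bootstrap bound can have coverage arbitrarily close to zero.

## 3. Statistical Guarantees for the Resampled Gap

**Assumptions.**

1. The scenarios are i.i.d., each $F(x,\cdot)$ is integrable, and (1) has a minimizer. We fix one and call it $x^*$.
2. $|F(x,\omega)-F(y,\omega)|\le B$ for all $x,y\in X$ and all $\omega$.
3. There is a set $X_0\subset X$ of at most $e^H$ points such that each $x\in X$ has a $y\in X_0$ with $\sup_\omega|F(x,\omega)-F(y,\omega)|\le B/N$.

For finite $X$ we may take $H=\log|X|$. If $X\subset\Re^{n_1}$ has diameter $R$ and the costs are $L$-Lipschitz, we may take $B=LR$ and $H=n_1\log(1+2N)$. This covers SLP models with fixed and relatively complete recourse and bounded data. Let $\sigma(x)$ denote the standard deviation of $F(x,\tilde\omega)-F(x^*,\tilde\omega)$.

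### 3.1. The Main Bound

The amount by which the sample flatters $x$, relative to $x^*$, is

$$Z(x)=g(x)-[F_N(x)-F_N(x^*)].$$

**Theorem 1.** There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 1–3 hold, and let $1\le k\le N$, $1<\lambda<\kappa$ and $\alpha,\delta\in(0,1/4]$. Put $\eta=1-\lambda/\kappa$ and

$$J=\left\lceil C_0\Big(\frac{\lambda}{\kappa-\lambda}\Big)^2\log\frac1\delta\right\rceil,\qquad \Delta=C_1\lambda B\,\frac{H+\log^2(N/\delta)}{\eta^4k}. \tag{5}$$

Define

$$U(x)=\begin{cases}Q_\alpha(x)+\Delta&\text{if }\alpha\le4^{-J},\\ Q_\alpha(x)+\sigma(x)\sqrt{J/k}+\Delta&\text{otherwise.}\end{cases} \tag{6}$$

With probability at least $1-\delta$, simultaneously for all $x\in X$,

$$Z(x)\le\frac{U(x)}{\lambda-1},\qquad g(x)\le g_N(x)+\frac{U(x)}{\lambda-1},\qquad g(x)\le\frac{\lambda\,U(x)}{\lambda-1}. \tag{7}$$

*Proof.* See Appendix A.

Since (7) holds for all decisions at once, it applies to the output of any algorithm. Letting $\lambda$ approach $\kappa$ gives the ratios in Table 1. Outside $Q_\alpha$, the size of the decision set enters only through $\Delta$. It does so at order $H/k$, whereas a uniform law of large numbers gives order $\sqrt{H/N}$.

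The proof selects a deterministic scale $r$ with two properties. The sample is unlikely to flatter any decision by more than $(g(x)+r)/\lambda$, apart from a pointwise standard error. The resample is likely to produce some decision that beats $x^*$ by $r$, unless $r$ is already negligible. Both can hold because the resample has $\kappa$ times as much noise and $\lambda<\kappa$. When the two statements are combined, the unknown $r$ cancels. A high quantile absorbs the standard error.

### 3.2. Choice of the Resample Size

**Corollary 1.** Let Assumptions 1–3 hold, let $0<\delta\le1/4$, and put $\Delta_0=B(H+\log^2(N/\delta))/k$. Each conclusion below holds with probability at least $1-\delta$.

(a) Let $k=N$ and $A>1+\sqrt2$. There is $c_A\ge1$, depending only on $A$, such that for $\alpha\le\delta^{c_A}$ and all $x$,
$$g(x)\le g_N(x)+AQ_\alpha(x)+c_A\Delta_0,\qquad g(x)\le(A+1)Q_\alpha(x)+c_A\Delta_0 .$$

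(b) Let $k\le\beta N$ with $\beta<1/3$. There is $c_\beta\ge1$, depending only on $\beta$, such that for $\alpha\le\delta^{c_\beta}$ and all $x$,
$$g(x)\le g_N(x)+Q_\alpha(x)+c_\beta\Delta_0 .$$

(c) There are absolute constants $\beta_0>0$ and $C$ such that for $k\le\beta_0N$ and all $x$,
$$g(x)\le g_N(x)+Q_\delta(x)+C\Delta_0 .$$

*Proof.* See Appendix A.

By part (c), a small fixed resampling fraction gives the percentile bound for SAA solutions at least its nominal coverage, up to the remainder, on every instance satisfying the assumptions.

**Remark 1.** The quantile adapts to the observed variability. Let $t=H+\log(1/\alpha)$, and let $\sigma_N(x,y)$ be the empirical standard deviation of $F(x,\cdot)-F(y,\cdot)$. Bernstein's inequality under $P^\dagger$ and a union bound over $X_0$ give

$$Q_\alpha(x)\le\sup_{y\in X}\Big\{F_N(x)-F_N(y)+\sigma_N(x,y)\sqrt{2t/k}\Big\}+3Bt/k .$$

Thus $Q_\alpha(x)\to0$ whenever $g_N(x)\to0$ and $t/k\to0$. Rivals that are clearly worse in the sample do not raise this bound.

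**Remark 2.** For an SAA solution $x_N$ we have $Z(x_N)=g(x_N)+g_N(x^*)$. Hence $\{x:g_N(x)\le U(x_N)/(\lambda-1)\}$ contains $x^*$ with probability at least $1-\delta$.

### 3.3. Stopping Rules

A stopping rule uses finitely many resamples and is applied repeatedly. Let the scenarios come from one i.i.d. stream, and fix checkpoints $N_1<N_2<\cdots$. For checkpoint $j$, fix $k_j,\lambda_j,\delta_j$ as in Theorem 1. Let $J_j,\Delta_j$ be given by (5), and fix $\alpha_j\le4^{-J_j}$. With tolerance $\epsilon$, proceed as follows.

1. (Proposal.) Choose $x_j\in X$ using any information obtained so far.
2. (Resampling.) Draw $T_j\ge8\alpha_j^{-1}\log(1/\delta_j)$ fresh resamples. For each one, compute an upper bound on $g^\dagger(x_j)$.
3. (Test.) Accept $x_j$ if at most $\alpha_jT_j/2$ of these bounds exceed $\epsilon$.

**Corollary 2.** Let Assumptions 1–3 hold at each checkpoint. With probability at least $1-2\sum_j\delta_j$, every accepted decision satisfies

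$$g(x_j)\le\frac{\lambda_j}{\lambda_j-1}(\epsilon+\Delta_j).$$

*Proof.* See Appendix A.

For SD, step 2 needs no further second-stage solves once the scenario costs of the incumbent $x$ are known. Each stored affine function is an average of affine minorants of the functions $h(\cdot,\omega^i)$. Scenarios drawn after its creation contribute zero, which is a minorant because SD assumes $h\ge0$.

Apply one common resample to all stored functions. Suppose that the incumbent's function is exact at $x$ in every scenario, as required by condition (11) of Sen and Liu (2016). Let $\Gamma$ be the resampled primal-dual gap of the master program with proximal parameter $\rho$. Weak duality and convexity give

$$\Gamma\ge F^\dagger(x)-\min_{y\in X}\Big\{F^\dagger(y)+\frac\rho2\|y-x\|^2\Big\}\ge t\,g^\dagger(x)-\frac{\rho t^2R^2}{2},\qquad 0\le t\le1 .$$

Optimizing over $t$ yields

$$g^\dagger(x)\le\Gamma+R\sqrt{2\rho\Gamma}. \tag{8}$$

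This is an admissible bound in step 2, however the shadow prices depend on the sample. The square-root term disappears if the test is run with $\rho=0$.

**Remark 3.** Suppose that replications use consecutive portions of the stream. Their compromise decision can then be tested on the pooled scenarios, once its costs on them have been evaluated. Each replication supplies minorants for its own scenarios. With $M$ replications of size $N$, fixed $\lambda$ and $\delta$, and a fixed resampling fraction, the remainder is of order $B(H+\log^2(NM))/(NM)$.

## 4. Further Results: Limits of the Bootstrap

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. In parts (a), (b) and (d) below, a *family* is a sequence of SLP instances indexed by $N$, with fixed dimensions and uniformly bounded data. For such a family, with $\lambda$ and $\delta$ fixed and $k$ proportional to $N$, we have $\Delta=O(N^{-1}\log^2N)$. The symbol $x_N$ denotes an SAA solution.

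**Theorem 2.** Fix $\alpha\in(0,1/4]$. In (a) and (b), fix $s\ge1$, let $k=\lfloor N/s^2\rfloor$, and let $\kappa=\sqrt{1+s^2}$ be the limit of (4).

(a) (Factors.) For $0<A<1/(\kappa-1)$ and $p<1$, there are a family and $\gamma>0$ such that
$$\liminf_{N\to\infty}P\big(g(x_N)>AQ_\alpha(x_N)+\gamma N^{-1/2}\big)\ge p .$$
The same holds for $0<A<\kappa/(\kappa-1)$ if $x_N$ is replaced by a suitable data-dependent vertex. Both statements remain true if any prescribed multiple of $\sigma(\cdot)N^{-1/2}$ is added to the bound.

(b) (Quantile level.) For $1<\lambda<\kappa$, the displayed conclusion in (a) holds with $A=1/(\lambda-1)$ and any
$$p<\Phi\Big(-\frac{s(\kappa-\lambda)}{(\kappa-1)(\lambda-1)}\,z_\alpha\Big).$$

(c) (Remainder.) For $2\le n_1\le N$ and $\epsilon>0$, there is an SLP with $B\le2$ for which $g^\dagger(x_N)\le\epsilon$ on every resample of every size, while
$$P\big(g(x_N)\ge n_1/(16N)\big)\ge1-16/n_1 .$$
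The same is true with binary first-stage variables, where $H=n_1\log2$.

(d) (Nominal coverage.) For $k=N$ and $p<2\alpha$, there is a family for which $Q_\alpha(x_N)=0$ and $g(x_N)=N^{-3/4}$ with probability at least $p$ for all large $N$.

*Proof.* See Appendix B.

Part (a) shows that the factors in Table 1 and the threshold $1/3$ are sharp. By part (b), confidence $1-\delta$ without the standard-error term requires

$$z_\alpha\ge\frac{(\kappa-1)(\lambda-1)}{s(\kappa-\lambda)}\,z_\delta .$$

We have $(\kappa-1)/s\ge\sqrt2-1$, and $z_\delta^2$ is comparable to $\log(1/\delta)$ for $\delta\le1/4$. So for $\lambda\ge6/5$ it is necessary that $\log(1/\alpha)\ge c\,(\lambda/(\kappa-\lambda))^2\log(1/\delta)$, with $c>0$ absolute. This matches (5) up to a constant. Part (d) shows that no multiplicative factor gives the ordinary bootstrap its nominal coverage.

## 5. Conclusions

Under Assumptions 1–3, the questions of section 1 have the following answers.

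1. Can the scenarios that produced a decision also certify it?
   - Yes. A sufficiently high bootstrap quantile certifies all decisions simultaneously, up to a factor and an additive remainder. For a fixed resampling fraction, the term $H/N$ in the remainder is necessary.

2. By how much can the bootstrap understate the true gap?
   - For the ordinary bootstrap, the critical factors are $1+\sqrt2$ for SAA solutions and $2+\sqrt2$ for arbitrary decisions.

3. How many scenarios should a resample contain?
   - For SAA solutions, any fixed fraction below one third removes the factor at a suitable quantile. No fixed fraction above one third does so at any fixed quantile.

4. What can be guaranteed when the test is repeated, or applied to a compromise decision?
   - Corollary 2 covers both uses, and (8) connects it to the statistic computed in SD.

The constants $C_0$ and $C_1$ supplied by our proof are large, so the results do not yet give practical settings for $\alpha$. For the customary choice $k=N$ and $\alpha=0.05$, the applicable guarantee is the second line of (6), which retains a pointwise standard error.

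## Appendix A: Proofs

Besides the classical Berry–Esseen, Chernoff and bounded differences inequalities, we use two published results.

**Proposition 1** (Klein and Rio (2005), Theorems 1.1 and 1.2). Let $Y_1,\dots,Y_m$ be independent. Let $W=\sup_y\sum_i\psi_{i,y}(Y_i)$ over a countable index set, where each summand is centered and bounded in absolute value by $b$. Suppose that each sum has variance at most $V$. Then for $t>0$, each of $P(W\ge EW+t)$ and $P(W\le EW-t)$ is at most

$$\exp\Big(-\frac{t^2}{2V+4b\,EW+3bt}\Big).$$

**Proposition 2** (Maurer and Pontil (2009), Theorem 10). Consider $N\ge2$ i.i.d. variables in $[0,1]$ with standard deviation $\sigma$ and unbiased sample variance $s_N^2$. Then $P(\sigma>s_N+\sqrt{2t/(N-1)})\le e^{-t}$ for $t>0$.

The first lemma is the source of the sharp factor. It uses the smooth maximum and Gaussian interpolation, as in Chatterjee (2005) and Chernozhukov et al. (2013). We compare Hessians multiplicatively, in the manner of Bach (2010), which makes the additive error linear in the entropy.

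**Lemma 1.** Let $\zeta_1,\dots,\zeta_N$ be i.i.d. centered vectors in $\Re^p$ with $\|\zeta_i\|_\infty\le b$ and covariance $\Sigma$. Let $G\sim\mathbf N(0,\Sigma)$, let $0\le w_i\le\bar w$, and put $S=\sum_iw_i\zeta_i$. For every $\theta>0$,

$$e^{-2\theta}\|w\|_2\,E\max_jG_j-\frac{\bar wb\log p}{\theta}\ \le\ E\max_jS_j\ \le\ e^{2\theta}\|w\|_2\,E\max_jG_j+\frac{\bar wb\log p}{\theta}.$$

Moreover, $E\max_jS_j$ is nondecreasing in each $w_i\ge0$.

*Proof.* Put $\beta=\theta/(\bar wb)$ and $\Psi(v)=\beta^{-1}\log\sum_je^{\beta v_j}$, so that

$$\max_jv_j\le\Psi(v)\le\max_jv_j+\beta^{-1}\log p. \tag{9}$$

With $\pi_j(v)=e^{\beta v_j}/\sum_le^{\beta v_l}$, we have

$$a^\top\nabla^2\Psi(v)a=\beta\min_{m\in\Re}\sum_j\pi_j(v)(a_j-m)^2 .$$

If $\|v-v'\|_\infty\le\bar wb$, each ratio $\pi_j(v')/\pi_j(v)$ lies in $[e^{-2\theta},e^{2\theta}]$. Therefore

$$e^{-2\theta}\nabla^2\Psi(v)\preceq\nabla^2\Psi(v')\preceq e^{2\theta}\nabla^2\Psi(v). \tag{10}$$

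Take $G$ independent of the $\zeta_i$. For $c\ge0$, set

$$S_t=\sqrt t\,S+\sqrt{1-t}\,cG,\qquad A(t)=E\operatorname{tr}(\Sigma\nabla^2\Psi(S_t))\ge0 .$$

Gaussian integration by parts gives, for $0<t<1$,

$$\frac{d}{dt}E\Psi(S_t)=\frac1{2\sqrt t}\sum_iw_iE[\zeta_i^\top\nabla\Psi(S_t)]-\frac{c^2}2A(t).$$

The vector $S_t^i=S_t-\sqrt t\,w_i\zeta_i$ is independent of $\zeta_i$, and $E\zeta_i=0$. Hence

$$E[\zeta_i^\top\nabla\Psi(S_t)]=\sqrt t\,w_i\int_0^1E\big[\zeta_i^\top\nabla^2\Psi(S_t^i+\tau\sqrt t\,w_i\zeta_i)\,\zeta_i\big]\,d\tau .$$

Use (10) to move the Hessian to $S_t^i$, average over $\zeta_i$, and use (10) again to move it to $S_t$. This shows that the integral lies between $e^{-4\theta}A(t)$ and $e^{4\theta}A(t)$.

The derivative is thus nonpositive for $c=e^{2\theta}\|w\|_2$ and nonnegative for $c=e^{-2\theta}\|w\|_2$. Comparing $t=0$ with $t=1$ and using (9) proves both bounds. Finally, $E\max_jS_j$ is convex in $w_i$, and Jensen's inequality shows that it is minimized at $w_i=0$. ■

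**Lemma 2.** Let $Y_1,\dots,Y_k$ be i.i.d. and centered, with variance $\sigma^2$ and $|Y_i|\le2$. For every integer $1\le J\le k$,

$$P\Big(\frac1k\sum_iY_i\ge\frac\sigma{15}\sqrt{\frac Jk}-\frac{42J}k\Big)\ge3^{-J}.$$

*Proof.* We claim that a sum of $m$ terms is at least $\sigma\sqrt m/10-42$ with probability at least $1/3$. If $\sigma\sqrt m\ge20$, the Berry–Esseen error is at most $2/(\sigma\sqrt m)\le0.1$, and $\Phi(-0.1)-0.1>1/3$. If $\sigma\sqrt m<20$, Chebyshev's inequality shows that the sum is at least $-40$ with probability at least $3/4$. This proves the claim.

Split the terms into $J$ blocks, each of size at least $k/(2J)$. With probability at least $3^{-J}$, the claimed bound holds in every block. Adding these bounds gives the result. ■

### Proof of Theorem 1

Rescale so that $B=1$, and put

$$\ell=\log(1/\delta),\qquad\Lambda=\log(N/\delta),\qquad u=\frac{H+\Lambda^2}{\eta^4k}.$$

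Thus $1\le\ell\le\Lambda$ and $\Delta=C_1\lambda u$. Absolute constants are chosen in this order: $C_0$ and an auxiliary $C_2$ large, then $u_0$ small, then $C_1$ large. The letter $C$ denotes constants depending only on $C_0$ and $C_2$.

Write $\varphi_x=F(x,\cdot)-F(x^*,\cdot)$, so that $|\varphi_x|\le1$ and $E\varphi_x=g(x)$. Let $\bar\varphi_x$ and $\varphi_x^\dagger$ be its sample and resample averages. Then

$$g(x)=Z(x)+\bar\varphi_x,\qquad\bar\varphi_x\le g_N(x).$$

It therefore suffices to prove

$$\max\{\bar\varphi_x,\ (\lambda-1)Z(x)\}\le U(x)\quad\text{for all }x\in X. \tag{11}$$

The left side is at most $2\lambda$, and $Q_\alpha\ge0$. So (11) is automatic if $u>u_0$ and $C_1\ge2/u_0$. We assume $u\le u_0$ from now on. The definitions give

$$\frac kN\le\frac2{\kappa^2}\le\frac{2}{\lambda^2},\qquad J\ge\frac{C_0\ell\lambda^2}{\eta^2\kappa^2},\qquad\frac Jk\le(1+C_0)u\le1. \tag{12}$$

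Add $x^*$ to $X_0$, so that $\log|X_0|\le H+1\le H+\Lambda^2$.

*Step 1: a deterministic scale.* We weight the empirical process, as is usual in localization arguments (Bartlett et al. (2005)). For $y\in X_0$ and $r>0$, define

$$v(y)=\frac{\sigma(y)}{30}\sqrt{\frac Jk},\qquad\zeta_y(\omega)=\frac{g(y)-\varphi_y(\omega)}{g(y)+\max\{r,v(y)\}}.$$

These variables are centered and satisfy

$$|\zeta_y|\le2/r,\qquad\operatorname{Var}\zeta_y\le900k/J. \tag{13}$$

Let $(G_y)$ be centered Gaussian with the covariance of $(\varphi_y)$, and put

$$m(r)=\frac1{\sqrt N}\,E\max_{y\in X_0}\frac{G_y}{g(y)+\max\{r,v(y)\}}.$$

This function is continuous and tends to zero as $r\to\infty$. Let $r_0=C_2u$. If $m(r_0)\le(1-\eta/2)/\lambda$, set $r=r_0$. Otherwise choose $r>r_0$ with $m(r)=(1-\eta/2)/\lambda$.

Let $\nu_i$ be the number of times index $i$ occurs in the resample. With the chosen $r$, define

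$$W=\max_{y\in X_0}\frac1N\sum_i\zeta_y(\omega^i),\qquad W^\dagger=\max_{y\in X_0}\frac1k\sum_i\nu_i\zeta_y(\omega^i).$$

*Step 2: the sample maximum is below $1/\lambda$.* Apply Lemma 1 with $w_i=1/N$ and $\theta=\eta/32$. By (12), for large $C_2$,

$$EW\le\frac{e^{\eta/16}(1-\eta/2)}\lambda+\frac{64(H+1)}{\eta rN}\le\frac{1-3\eta/8}{\lambda}+\frac{128\eta}{C_2\lambda^2}\le\frac{1-\eta/4}\lambda .$$

Now use Proposition 1 with $t=\eta/(4\lambda)$. By (12) and (13), its parameters satisfy

$$V\le\frac{900k}{JN}\le\frac{1800\eta^2}{C_0\ell\lambda^2},\qquad b=\frac2{rN}\le\frac{4\eta^2}{C_2\ell\lambda^2}.$$

Since $EW\le1$ and $t\le1$, the denominator in that proposition is at most $t^2/(5\ell)$ for large $C_0,C_2$. Thus $W<1/\lambda$ with probability at least $1-\delta^5$. On this event,

$$\lambda Z(y)\le g(y)+\max\{r,v(y)\}\quad\text{for all }y\in X_0. \tag{14}$$

*Step 3: the resampling counts.* Put $\bar\nu=320/\eta$ and $\Theta=\sum_i\min\{\nu_i,\bar\nu\}^2$. We show that each of

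$$\max_i\nu_i\le7\Lambda,\qquad\sum_i\nu_i^2\le9k,\qquad\Theta\ge(1-\eta/16)\frac{k^2\kappa^2}N \tag{15}$$

fails with probability at most $\delta^5$.

Each $\nu_i$ is binomial with mean $k/N\le1$, so $Ee^{\nu_i}\le e^2$. The first inequality therefore fails with probability at most $Ne^{2-7\Lambda}\le\delta^5$.

For the second, let $I_1,\dots,I_k$ be the resampled indices. The norm $\|\nu-E\nu\|_2$ is the supremum of $\sum_j(a_{I_j}-Ea_{I_j})$ over a countable dense set of unit vectors $a$. Its mean is at most $\sqrt k$. Proposition 1, with $V=1$ and $b=2$, gives

$$P(\|\nu-E\nu\|_2\ge2\sqrt k)\le e^{-\sqrt k/16}\le\delta^5,$$

because $k\ge\ell^2/u_0$. Since $\|E\nu\|_2\le\sqrt k$, the second inequality follows.

For the third, note that $k^2\kappa^2/N=k+k^2/N$, that $\sum_iE\nu_i^2=k+k(k-1)/N$, and that $E\nu_i^3\le5k/N$. Hence

$$E\Theta\ge\frac{k^2\kappa^2}N-1-\frac{5k}{\bar\nu}\ge\frac{k^2\kappa^2}N-\frac{\eta k}{32}.$$

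Changing one resampled index changes $\Theta$ by at most $2\bar\nu$. The bounded differences inequality gives

$$P(\Theta<E\Theta-\eta k/32)\le e^{-c\eta^4k}\le\delta^5,$$

where $c>0$ is absolute and we used $\eta^4k\ge\ell/u_0$. As $k\le k^2\kappa^2/N$, this proves the third inequality.

*Step 4: if $r>r_0$, the resampled maximum reaches 1.* Condition on counts satisfying (15). The counts are independent of the scenarios, which therefore remain i.i.d. Put $\mu=E[W^\dagger\mid\nu]$.

By the monotonicity in Lemma 1, replacing $\nu_i$ by $\min\{\nu_i,\bar\nu\}$ cannot increase this expectation. The lower bound of that lemma, with $\theta=\eta/32$, then gives

$$\mu\ge\Big(1-\frac\eta{16}\Big)^2\kappa\,m(r)-\frac{64\bar\nu(H+1)}{\eta kr}\ge\frac\kappa\lambda\Big(1-\frac{3\eta}4\Big).$$

Here the subtracted term is at most $20480\eta^2/C_2\le\eta/8$.

Let $t=\mu-1$. Since $1=(\kappa/\lambda)(1-\eta)$, we have

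$$t\ge\frac{\eta\kappa}{4\lambda}\ge\frac\eta4,\qquad\mu\le\frac{4t}\eta .$$

Apply Proposition 1 to $W^\dagger$, with the original counts. By (12), (13) and (15),

$$V\le\frac{8100}J\le\frac{129600\,t^2}{C_0\ell},\qquad b=\frac{14\Lambda}{kr}\le\frac{14\eta^2}{C_2\ell},\qquad 4b\mu+3bt\le\frac{76\,b\,t^2}{\eta^2}.$$

For large $C_0,C_2$, this gives $P(W^\dagger<1\mid\nu)\le\delta^5$. Removing the conditioning yields $P(W^\dagger<1)\le4\delta^5$. By Markov's inequality, $P^\dagger(W^\dagger<1)<1/12$ outside a set of samples of probability at most $48\delta^5$.

If $W^\dagger\ge1$, some $y\in X_0$ satisfies $g(y)-\varphi_y^\dagger\ge g(y)+r$. Thus, outside that set of samples,

$$P^\dagger\Big(\inf_{y\in X}\varphi_y^\dagger\le-r\Big)>\frac{11}{12}. \tag{16}$$

*Step 5: eliminating the scale.* Let $\sigma_N(y)$ be the standard deviation of $\varphi_y$ under the empirical distribution. Apply Proposition 2 to $(\varphi_y+1)/2$ with $t=H+1+5\ell$. With probability at least $1-\delta^5$,

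$$\sigma(y)\le2\sigma_N(y)+C\sqrt u\quad\text{for all }y\in X_0. \tag{17}$$

Fix a sample satisfying (14), (17) and, if $r>r_0$, (16). The excluded samples have probability at most $50\delta^5\le\delta$. For $y\in X_0$, we have

$$g^\dagger(y)=\varphi_y^\dagger-\inf_{y'\in X}\varphi_{y'}^\dagger\ge\varphi_y^\dagger .$$

Lemma 2 with one block shows that $\varphi_y^\dagger\ge\bar\varphi_y-42/k$ with $P^\dagger$-probability at least $1/3$. If $r>r_0$, the intersection of this event with the one in (16) has probability greater than $1/4\ge\alpha$. If $r=r_0$, then $r=C_2u$. In both cases,

$$Q_\alpha(y)\ge\bar\varphi_y+r-Cu. \tag{18}$$

Lemma 2 with $J$ blocks, together with (12) and (17), shows that $\varphi_y^\dagger\ge\bar\varphi_y+v(y)-Cu$ with $P^\dagger$-probability at least $3^{-J}$. Hence

$$Q_\alpha(y)\ge\bar\varphi_y+v(y)-Cu\qquad\text{if }\alpha\le4^{-J}. \tag{19}$$

If $\alpha>4^{-J}$, the extra term in (6) is at least $v(y)$. In either case, (18) and (19) give

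$$U(y)-\Delta+Cu\ge\bar\varphi_y+\max\{r,v(y)\}.$$

The right side is at least $\bar\varphi_y$. By (14), it is also at least

$$\bar\varphi_y+\lambda Z(y)-g(y)=(\lambda-1)Z(y).$$

Finally, replacing $x\in X$ by its approximation $y\in X_0$ changes each of $\bar\varphi$, $Q_\alpha$ and $\sigma$ by at most $1/N$, and changes $Z$ by at most $2/N$. Since $1/N\le u$ and $J\le k$, (11) follows for large $C_1$. ■

### Proof of Corollary 1

For (a), take $\lambda=1+1/A<\sqrt2$. For (b), take $\lambda=2<\sqrt{1+1/\beta}\le\kappa$. In each case, $1/\eta$ and $J/\log(1/\delta)$ are bounded in terms of $A$ or $\beta$ alone. So $\alpha\le4^{-J}$ for a sufficiently large exponent, and Theorem 1 applies.

For (c), take $\lambda=2$. Choose $\beta_0$ so small that $\kappa\ge4$ and $4C_0/(\kappa-2)^2\le1/(2\log4)$. With $t=\log(1/\delta)/\log4\ge1$, we get $J\le\lceil t/2\rceil\le t$. Thus $\delta\le4^{-J}$ and $\eta\ge1/2$. ■

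### Proof of Corollary 2

Theorem 1 holds at all checkpoints with probability at least $1-\sum_j\delta_j$. Condition on everything preceding the resamples at checkpoint $j$. If $Q_{\alpha_j}(x_j)>\epsilon$, each resampled gap exceeds $\epsilon$ with probability greater than $\alpha_j$, independently of the others. By Chernoff's bound, acceptance then has probability at most $e^{-\alpha_jT_j/8}\le\delta_j$. A union bound and the last inequality in (7) complete the proof. ■

## Appendix B: The Instances of Theorem 2

### Parts (a) and (b)

Let $X$ be the simplex with vertices $e_0,\dots,e_K$, and put $q=\sqrt{2\log K}$. Let $\chi_0,\dots,\chi_K$ be independent uniform signs. For $a>0$ and $\tau\ge0$, give the vertices the costs

$$\omega_0=\tau\chi_0,\qquad\omega_j=\frac a{\sqrt N}-\frac{\chi_j}q\quad(1\le j\le K).$$

This is an instance of (2) with $c=0$ and $h(x,\omega)=\min\{y:y=y_0+\omega^\top x,\ y\ge0\}$, for a sufficiently large constant $y_0$. The optimum is $e_0$, and every other vertex has gap $a/\sqrt N$.

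Let $\bar\chi_j$ and $\chi_j^\dagger$ be the sample and resample means. Let $\hat\jmath$ maximize $\bar\chi_j$ over $j\ge1$, and put $\hat x=e_{\hat\jmath}$. For fixed $K$, the central limit theorem, applied conditionally for the resample, gives

$$\sqrt N(\bar\chi,\ \chi^\dagger-\bar\chi)\Rightarrow(G,\ sG'),$$

where $G,G'$ are independent standard normal vectors. The limiting maximizer is almost surely unique and independent of $G'$.

The maximum of $K$ independent standard normal variables, divided by $q$, tends to 1 in probability. Letting first $N\to\infty$ and then $K\to\infty$, we therefore obtain

$$\frac{\sqrt N\bar\chi_{\hat\jmath}}q\to1,\qquad\frac{\sqrt N\chi^\dagger_{\hat\jmath}}q\to1,\qquad\frac{\sqrt N\max_{j\ge1}\chi_j^\dagger}q\to\kappa$$

in joint probability. It follows that

$$\sqrt N\,g^\dagger(\hat x)=\max\{\kappa-1,\ a-1-\tau\sqrt N\chi_0^\dagger\}+o_p(1).$$

By Markov's inequality, the $P^\dagger$-probability that this error exceeds any fixed threshold tends to zero in probability. The conditional law of $\sqrt N(\chi_0^\dagger-\bar\chi_0)$ tends to $\mathbf N(0,s^2)$. Hence, in the same iterated limit,

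$$\sqrt N\,Q_\alpha(\hat x)\le\max\{\kappa-1,\ a-1-\tau\sqrt N\bar\chi_0+\tau sz_\alpha\}+o_p(1), \tag{20}$$

$$\sqrt N\,[F_N(\hat x)-F_N(e_0)]=a-1-\tau\sqrt N\bar\chi_0+o_p(1). \tag{21}$$

For (a), take $\tau=0$ and $A(\kappa-1)<a<1$. By (21), $\hat x$ is the unique SAA solution with probability tending to one. By (20), $\sqrt NQ_\alpha(\hat x)\le\kappa-1+o_p(1)$. Take $\gamma=(a-A(\kappa-1))/2$ and fix $K$ sufficiently large.

For an arbitrary decision, use the same vertex $\hat x$ with $a=\kappa$, for which (20) gives the same bound. In both cases $\sigma(\hat x)=1/q$, which can be made arbitrarily small. This proves (a).

For (b), take $a>(\kappa-1)/(\lambda-1)$ and $\tau=(\kappa-1)/(sz_\alpha)$. For $\theta>0$, consider the event

$$\tau\sqrt N\bar\chi_0\ge a-1+\theta .$$

On this event, apart from vanishing probability, (21) makes $\hat x$ the unique SAA solution. Also, (20) gives $\sqrt NQ_\alpha(\hat x)\le\kappa-1+o_p(1)$. Thus the required inequality holds with $\gamma=\tfrac12\big(a-(\kappa-1)/(\lambda-1)\big)$.

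The event has limiting probability $\Phi(-(a-1+\theta)/\tau)$. As $a$ decreases to $(\kappa-1)/(\lambda-1)$ and $\theta$ decreases to zero, this tends to the probability stated in (b). Choose $a$ and $\theta$ so that it exceeds $p$, and then fix $K$ sufficiently large. ■

### Part (c)

Let $X=[0,1]^{n_1}$ or $\{0,1\}^{n_1}$, with first-stage cost $\gamma\sum_jx_j$, where $\gamma=\min\{1/(2N),\epsilon/n_1\}$. For each $j$, a scenario of probability $1/N$ has recourse cost $1-x_j$. The remaining scenario has recourse cost zero. Then $B\le2$, and the true optimum is the vector of ones.

The unique SAA solution sets $x_j=1$ if scenario $j$ was observed, and $x_j=0$ otherwise. It has zero recourse cost on every sampled scenario. All costs are nonnegative, so $g^\dagger(x_N)\le\gamma n_1\le\epsilon$ on every resample.

If $S$ of these $n_1$ scenarios were not observed, then

$$g(x_N)=S(1/N-\gamma)\ge S/(2N).$$

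We have $ES=n_1(1-1/N)^N\ge n_1/4$. The indicators of nonobservation are negatively correlated, so $\operatorname{Var}S\le ES$. Chebyshev's inequality gives $P(S<n_1/8)\le4/ES\le16/n_1$. ■

### Part (d)

Take $X=[-1,1]$ and $F(x,\chi)=1+N^{-3/4}|x|+\chi x$, where $\chi$ is a uniform sign. This has the form (2), with two recourse variables for $|x|$ and one for $1+\chi x$.

Fix $\theta>0$. On the event $\sqrt N|\bar\chi|\ge z_\alpha+\theta$, for large $N$, the SAA solution is $-\operatorname{sign}\bar\chi$. Its true gap is $N^{-3/4}$. It remains optimal for the resample whenever $\operatorname{sign}(\bar\chi)\chi^\dagger\ge N^{-3/4}$.

Outside a set of samples of vanishing probability, the Berry–Esseen theorem bounds the conditional probability of this last event below by $\Phi(z_\alpha+\theta)-o(1)>1-\alpha$. Hence $Q_\alpha(x_N)=0$. The original event has limiting probability $2\Phi(-z_\alpha-\theta)$, which exceeds $p$ for small $\theta$. ■
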